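# LIMITS OF FEASIBLE RECURSION FORMULAS FOR COMPLEMENTARITY PROBLEMS AND MONOTONE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezea and Agbo approximate solutions of complementarity problems for inverse strongly monotone maps on arbitrary closed convex sets. We determine the sets on which their recursion formula still works for monotone Lipschitz maps. We then show that changing the formula does not help in general. In every infinite-dimensional Banach space there is a bounded convex set on which no deterministic method that evaluates the map only in the set converges, even weakly, for all solvable problems. This holds for maps that are monotone and Lipschitz on the whole space. In Hilbert space, we characterize the convex bodies on which an approximate zero can be found with a uniformly bounded number of such evaluations. In infinite dimensions, the optimal number has order $\varepsilon^{-1}\log(1/\varepsilon)$ on the ball and $\varepsilon^{1-q}$ on the worst $q$-uniformly convex bodies, $q>2$. These complexity results also cover randomized methods.

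2020 *Mathematics Subject Classification.* 47H05, 47J25, 90C33, 90C60.

*Key words and phrases.* Complementarity problems, constrained monotone equations, feasible methods, lower bounds, uniformly convex sets.

## 1. Introduction

Throughout, $E$ is a real Banach space with dual $E^*$, $H$ is a real Hilbert space, and $C$ is a nonempty closed convex set. Recall that $A:C\to E^*$ is

* *monotone* if $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y\in C$;
* *$k$-Lipschitz* if $\|Ax-Ay\|\le k\|x-y\|$ for all $x,y\in C$;
* *$\gamma$-inverse strongly monotone*, where $\gamma>0$, if $\langle x-y,Ax-Ay\rangle\ge\gamma\|Ax-Ay\|^2$ for all $x,y\in C$.

The solution sets of the variational inequality and of the complementarity problem are
$$VI(C,A)=\{u\in C:\langle v-u,Au\rangle\ge0\ \ \forall v\in C\},$$
$$K(C,A)=\{u\in C:\langle u,Au\rangle=0,\ \langle v,Au\rangle\ge0\ \ \forall v\in C\}.$$
One always has $K(C,A)\subset VI(C,A)$, with equality when $C$ is a cone (Karamardian [7]). At the other extreme,
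$$K(C,A)=\{u\in C:Au=0\}\qquad\text{if }0\in\operatorname{int}C,\tag{1.1}$$
so the complementarity problem includes monotone equations with convex constraints.

Suppose that $E$ is 2-uniformly convex and uniformly smooth, with normalized duality map $J$. Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$, let $c_1>0$ satisfy $\phi(x,y)\ge c_1\|x-y\|^2$, and let $\Pi_Cx$ minimize $\phi(\cdot,x)$ on $C$. A map $T$ with fixed point set $F(T)\neq\emptyset$ is *relatively nonexpansive* if $\phi(p,Tx)\le\phi(p,x)$ for all $x$ and all $p\in F(T)$, and every weak limit of a sequence with $x_n-Tx_n\to0$ lies in $F(T)$.

Building on Nadezhkina and Takahashi [9] and Liu and Kong [8], Ezea and Agbo [5] studied the recursion formula
$$\begin{cases}x_1\in C_1=C,\\ y_n=\Pi_CJ^{-1}(Jx_n-\lambda Ax_n),\\ t_n=\Pi_CJ^{-1}(Jx_n-\lambda Ay_n),\\ z_n=J^{-1}(\alpha Jx_n+(1-\alpha)JTt_n),\\ C_{n+1}=\{v\in C_n:\phi(v,z_n)\le\phi(v,x_n)\},\\ x_{n+1}=\Pi_{C_{n+1}}x_1,\end{cases}\tag{1.2}$$
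with $0<\lambda<c_1/k$ and $0\le\alpha<1$. For a single map $T$, their results read as follows.

**Theorem** (Ezea and Agbo [5, Theorems 3.1 and 5.2]). *Let $E$ be 2-uniformly convex and uniformly smooth, $A:C\to E^*$ monotone and $k$-Lipschitz, and $T:C\to C$ relatively nonexpansive.*

(i) *If $F(T)\cap VI(C,A)\ne\emptyset$, then $\{x_n\}$ converges strongly to a point of this set.*

(ii) *If $A$ is inverse strongly monotone and $F(T)\cap K(C,A)\neq\emptyset$, then $\{x_n\}$ converges strongly to a point of this set.*

The proof of (ii) invokes the identity $VI(C,A)=K(C,A)$, although $C$ need not be a cone. The conclusion is nevertheless correct. If $A$ is inverse strongly monotone, any $u,v\in VI(C,A)$ satisfy $Au=Av$ and $\langle u,Au\rangle=\langle v,Av\rangle$. Hence the identity holds whenever $K(C,A)\ne\emptyset$.

Problem (P1) of [5] is to weaken inverse strong monotonicity to monotonicity and Lipschitz continuity. This is achieved in (i) but not in (ii). Call a method *feasible* if, like (1.2), it evaluates $A$ only at points of $C$. We are led to three questions.

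(Q1) On which sets does (ii) hold for all monotone Lipschitz maps?

(Q2) When it fails, can some other feasible method always take the place of (1.2)?

(Q3) How many evaluations does a feasible method need?

Theorem 3.1 answers (Q1) by a condition on supporting hyperplanes. Theorem 3.2 answers (Q2) negatively, for deterministic methods, in every infinite-dimensional Banach space.

We study (Q3) for bounded $C\subset H$ with $0\in\operatorname{int}C$, and monotone 1-Lipschitz maps with a zero in $C$. In view of (1.1), the task is to find $x\in C$ with $\|Ax\|\le\varepsilon$. Theorem 4.2 characterizes the sets on which the worst-case number of evaluations is finite for every $\varepsilon$. For infinite-dimensional $H$ and small $\varepsilon$, we obtain the following exact orders, for deterministic and randomized methods alike. The geometric terms are defined in Section 2.

| Set $C$ | Where $A$ is evaluated | Number of evaluations |
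|---|---|---|
| unit ball | in $C$ | $\varepsilon^{-1}\log(1/\varepsilon)$ |
| worst $q$-uniformly convex bodies, $q>2$ | in $C$ | $\varepsilon^{1-q}$ |
| any body with a flat face | in $C$ | infinite |
| any body with a flat face | within $\rho$ of $C$, $0<\rho\le\varepsilon$ | $(\varepsilon\rho)^{-1}$ |

**Remark 1.1.** The results relate to earlier work as follows.

(1) Projection methods for constrained monotone equations go back to Solodov and Svaiter [12] and Wang, Wang and Xu [13]. They typically evaluate $A$ at trial points that may lie outside $C$. Theorem 3.2 shows that deterministic methods cannot in general avoid such points. Theorem 4.4 gives the cost of keeping them close to $C$.

(2) Without constraints, the optimal deterministic order is $\varepsilon^{-1}$ (Yoon and Ryu [15]). The same order suffices for the residual of a variational inequality on any closed convex set (Cai, Oikonomou and Zheng [2]). By the table, the constrained equation is strictly harder, already on the ball. We know of no earlier lower bounds for it that depend on the shape of $C$.

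(3) Several tools are borrowed. Choosing new directions that earlier queries cannot detect is the resisting oracle idea of Nemirovski and Yudin [10]. Shift operators serve as hard instances in Park and Ryu [11]. Thresholds that hide coordinates from randomized methods come from [3, 14], and are applied to monotone shift operators in [16]. Lemma 2.5 uses recursive regularization [1, 4]. The main new ingredient is a one-sided coupling, based on Lemma 2.4, which conceals the direction of a zero from one side of a hyperplane and preserves monotonicity on the whole space.

## 2. Preliminaries

We write $\mathbb B$ for the closed unit ball, $P_D$ for the metric projection onto a closed convex subset $D$ of a Hilbert space, and $t_+=\max\{t,0\}$. When two points are under consideration, $\Delta$ denotes the difference of the values of a quantity at these points.

**Definition 2.1.** A *deterministic method with queries in $\Omega$* chooses at step $n$ a query $w_n\in\Omega$ and an output $x_n\in E$. Both are arbitrary functions of $Aw_1,\dots,Aw_{n-1}$, and these functions may depend on $C$ in any way. The method is *feasible* if $\Omega=C$. A *randomized method* is a random choice of a deterministic one.

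**Definition 2.2.** A *convex body* is a bounded closed convex set with $0$ in its interior.

* A set $C$ with $0\in\operatorname{int}C$ has a *flat face* if $z_0+r(\mathbb B\cap X)\subset C$ for some boundary point $z_0$, some $r>0$, and some infinite-dimensional closed subspace $X$. Every functional supporting $C$ at $z_0$ then vanishes on $X$.
* A body $C$ is *$q$-uniformly convex* if there is $\kappa>0$ such that $\frac{x+y}2+\kappa\|x-y\|^q\mathbb B\subset C$ for all $x,y\in C$.
* A *slice of depth $\delta$* of a body $C\subset H$ is a set
$$\Sigma(e,\delta)=\{z\in C:\langle z,e\rangle\le\inf\nolimits_{v\in C}\langle v,e\rangle+\delta\},\qquad\|e\|=1.$$

In every infinite-dimensional space, $\{z:\|z\|\le2,\ \langle z,f\rangle\ge-1\}$ with $\|f\|=1$ is a convex body with a flat face.

**Definition 2.3.** Let $C\subset H$ be a convex body, and consider all monotone 1-Lipschitz maps $A:H\to H$ with a zero in $C$. We denote by $N_C(\varepsilon,\rho)$ the least number of queries in $C+\rho\mathbb B$ with which a deterministic method returns, for every such $A$, a point $x\in C$ with $\|Ax\|\le\varepsilon$. The number $N_C^{\rm ran}(\varepsilon,\rho)$ is defined in the same way for randomized methods that succeed with probability at least $1/2$ on every $A$. We omit $\rho$ when $\rho=0$.

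Clearly $N_C^{\rm ran}\le N_C$. We prove upper bounds for $N_C$ and lower bounds for $N_C^{\rm ran}$.

**Lemma 2.4.** *Let $\chi=\min\{p,r\}$ for $(p,r)\in\mathbb R^2$. Then $\Delta\chi$ lies between $\Delta p$ and $\Delta r$, and*
$$(\Delta\chi-\Delta p)\,\Delta r\ge\tfrac12(\Delta\chi)^2-\tfrac12(\Delta p)^2 .$$

*Proof.* The first claim holds because the minimum is nondecreasing in each variable and commutes with adding a constant. It gives $(\Delta\chi-\Delta p)(\Delta r-\Delta\chi)\ge0$. Hence the left side is at least $(\Delta\chi-\Delta p)\Delta\chi$, which is at least the right side. □

The next lemma is known in substance [2, 4]. We include a proof to make clear that all queries stay in the given set.

**Lemma 2.5.** *Let $\Omega\subset H$ be closed and convex, and let $A:\Omega\to H$ be monotone and 1-Lipschitz with a zero $u\in\Omega$. Given $\tau>0$, $x_0\in\Omega$, and $r\ge\|x_0-u\|$, one can find with $O(1+r/\tau)$ queries in $\Omega$ a point $x\in\Omega$ such that*
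$$\langle x-v,Ax\rangle\le\tau\|x-v\|\qquad\forall v\in\Omega.\tag{2.1}$$

*Proof.* Fix $m\ge1$ and put $A_0=A$, $u_0=u$. For $j=1,\dots,m$, let $\mu_j=2^{j-m}$ and $A_j=A_{j-1}+\mu_j(\cdot-x_{j-1})$, where the points $x_j$ are defined below. This map is 3-Lipschitz and $\mu_j$-strongly monotone. Let $u_j$ be the unique point of $VI(\Omega,A_j)$. Adding the inequalities defining $u_j$ and $u_{j-1}$ gives $\langle u_j-x_{j-1},u_{j-1}-u_j\rangle\ge0$, so
$$\|u_j-x_{j-1}\|^2+\|u_j-u_{j-1}\|^2\le\|u_{j-1}-x_{j-1}\|^2.\tag{2.2}$$

An extragradient step $y=P_\Omega(z-\frac16A_jz)$, $t=P_\Omega(z-\frac16A_jy)$ satisfies the standard estimate
$$\|t-u_j\|^2\le\|z-u_j\|^2-\tfrac34\|z-y\|^2-\tfrac{\mu_j}3\|y-u_j\|^2\le(1-\tfrac{\mu_j}6)\|z-u_j\|^2 .$$
Thus $O(1/\mu_j)$ steps from $x_{j-1}$ give $x_j\in\Omega$ with $\|x_j-u_j\|\le\frac14\|x_{j-1}-u_j\|$. The total cost is $O(2^m)$.

By (2.2), $\|x_j-u_j\|\le4^{-j}r$ and $\|u_m-x_{j-1}\|\le\frac43\,4^{1-j}r$. Hence $\|A_mu_m-Au_m\|\le6\cdot2^{-m}r$. Put $x=P_\Omega(x_m-Ax_m)$. Since $u_m=P_\Omega(u_m-A_mu_m)$, we get $\|x-x_m\|\le9\cdot2^{-m}r$. The projection inequality now yields
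$$\langle x-v,Ax\rangle\le\langle x-v,Ax-Ax_m+x_m-x\rangle\le18\cdot2^{-m}r\|x-v\|.$$
Take the least $m\ge1$ with $18\cdot2^{-m}r\le\tau$. □

**Lemma 2.6** (cf. [3, 14]). *Let $C\subset\Omega\subset z_0+L\mathbb B\subset H$, let $\theta>0$, and let $m>n\geq1$ be integers. Let $\mathcal F$ be a finite orthonormal set with $M>m+2m^2L^2/\theta^2$ elements. Suppose that a map $A_V$ is assigned to each tuple $V=(v_1,\dots,v_m)$ of distinct elements of $\mathcal F$. Suppose also that there are functions $\Gamma_j$ such that, for $z\in\Omega$ and $1\le j\le n+1$,*
$$\langle z-z_0,v_i\rangle\le\theta\ \ \forall i\ge j\quad\Longrightarrow\quad A_Vz=\Gamma_j(z,v_1,\dots,v_j)\ \text{ and }\ \|A_Vz\|>\varepsilon.\tag{2.3}$$
*Then, for every randomized method with $n$ queries in $\Omega$, there is $V$ for which the probability of returning $x\in C$ with $\|A_Vx\|\le\varepsilon$ is less than $1/2$.*

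*Proof.* By averaging, it suffices to consider a deterministic method and a uniformly random $V$. Run the method with the answers $\Gamma_j(w_j,v_1,\dots,v_j)$, and call the returned point $w_{n+1}$. We may assume that $w_{n+1}\in C$. Then $w_j$ depends only on $v_1,\dots,v_{j-1}$.

By Bessel's inequality, at most $L^2/\theta^2$ vectors $f\in\mathcal F$ satisfy $\langle w_j-z_0,f\rangle>\theta$. So the probability that $\langle w_j-z_0,v_i\rangle>\theta$ for some pair $i\ge j$ is at most $m^2L^2/(\theta^2(M-m))<1/2$. Outside this event, (2.3) shows that the run is the true run on $A_V$ and that it fails. □

## 3. Main Results

**Theorem 3.1.** *Let $E$ be 2-uniformly convex and uniformly smooth, and let $C\subset E$ be nonempty, closed, and convex. The following are equivalent.*

(a) *Every supporting hyperplane of $C$ that misses the origin meets $C$ in only one point.*

(b) *For every monotone $k$-Lipschitz $A:C\to E^*$, every relatively nonexpansive $T:C\to C$ with $F(T)\cap K(C,A)\ne\emptyset$, and every $x_1\in C$, the sequence (1.2) converges strongly to a point of $F(T)\cap K(C,A)$.*

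*Proof.* Assume (a), and let $u\in K(C,A)$. Suppose that $v\in VI(C,A)\setminus K(C,A)$. Then $\langle v,Av\rangle\neq0$, so $\{z:\langle z-v,Av\rangle=0\}$ is a supporting hyperplane that misses the origin. It contains $u\ne v$, because
$$0\le\langle u-v,Av\rangle\le\langle u-v,Au\rangle\le0.$$
This contradicts (a). Hence $K(C,A)=VI(C,A)$, and (b) follows from part (i) of the theorem of Ezea and Agbo.

If (a) fails, some $f\in E^*$ attains a nonzero minimum over $C$ at two points $u\ne v$. Choose $g\in E^*$ with $\langle v-u,g\rangle=1$, and put
$$Ax=c\big(\langle x-u,g\rangle f-\langle x-u,f\rangle g\big).$$
This map is monotone, and it is $k$-Lipschitz for small $c>0$. Since $Au=0$ and $Av=cf$, we have $u\in K(C,A)$ and $v\in VI(C,A)\setminus K(C,A)$. For $T=I$ and $x_1=v$, the sequence (1.2) is constant, so (b) fails. □

Condition (a) holds for cones and for strictly convex bodies. It fails in the presence of a flat face, and there the failure extends to all deterministic feasible methods.

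**Theorem 3.2.** *Let $E$ be an infinite-dimensional Banach space, and let $C\subset E$ be a closed convex set with $0\in\operatorname{int}C$ that has a flat face. Fix any deterministic feasible method.*

(a) *There is a monotone 1-Lipschitz map $A:E\to E^*$ with $K(C,A)\ne\emptyset$ for which the outputs do not converge weakly to a point of $K(C,A)$.*

(b) *If $E$ is a Hilbert space, there is a monotone 1-Lipschitz map $A:E\to E$ with exactly one zero, which lies in $C$, such that the outputs do not converge strongly to it.*

*Proof.* After a dilation, we may assume that $z_0+2(\mathbb B\cap X)\subset C$, with $z_0$ and $X$ as in Definition 2.2. Choose $f_0\in E^*$ of norm one with $\langle z-z_0,f_0\rangle\ge0$ on $C$. It vanishes on $X$. We proceed in five steps.

**Step 1: A monotone map associated with a tree.**

Consider a tree on the nodes $0,1,2,\dots$ with root $0$, in which each node $n\ge1$ has a parent $\pi(n)<n$. Let $d_n$ be the depth of $n$. Each node $n\ge1$ is either *long*, with $l_n=1$, or *short*, with $l_n=2^{-d_n}$. We require that at most $d+1$ nodes have depth $d$, and that each path from the root contains at most one long node. By König's lemma, there is an infinite branch.

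Let $\mathbf e_0,\mathbf e_1,\dots$ be the standard basis of $\ell_2$, and put
$$p_0=0,\qquad p_n=p_{\pi(n)}+2^{-d_n}l_n\mathbf e_n,\qquad D=\overline{\operatorname{conv}}\{p_n:n\ge0\},$$
$$a_n=4^{-d_n}/l_n,\qquad g(\zeta)=\tfrac17-\sum_{n\ge1}a_n\zeta_n .$$
Then $g(p_n)=8^{-d_n}/7$, and
$$\sum_{n\ge1}a_n^2\le\sum_{n\ge1}4^{-d_n}\le\sum_{d\ge1}(d+1)4^{-d}=\tfrac79.$$
Define $B:\ell_2\to\ell_2$ by
$$B\zeta=(I-P_D)\zeta+g(\zeta)\mathbf e_0+\sum_{n\ge1}\chi_n\mathbf e_n,\qquad\chi_n=\min\{a_n\zeta_0,\zeta_n\}.$$
Each of the three terms is 1-Lipschitz. The map $I-P_D$ is firmly nonexpansive, and its coordinate of index $0$ is $\zeta_0$. By Lemma 2.4,
$$\begin{aligned}\langle\Delta\zeta,\Delta B\zeta\rangle&\ge\|\Delta(I-P_D)\zeta\|^2+\sum_{n\ge1}(\Delta\chi_n-a_n\Delta\zeta_0)\Delta\zeta_n\\&\ge\|\Delta(I-P_D)\zeta\|^2-\tfrac12(\Delta\zeta_0)^2\ \ge\ \tfrac12\|\Delta(I-P_D)\zeta\|^2.\end{aligned}\tag{3.1}$$

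On $D$ we have $\zeta_0=0$ and $\zeta_n\ge0$, so $B\zeta=g(\zeta)\mathbf e_0$. In particular, the limit $p$ of the points $p_n$ along an infinite branch is a zero of $B$.

Suppose that there is only one infinite branch. By König's lemma, all but finitely many nodes descend from any given node of this branch. Hence $p_n\to p$. As $g(p_n)>0$ for all $n$, for each $\eta>0$ there is $c_\eta$ such that $\|\zeta-p\|\le\eta+c_\eta g(\zeta)$ at every $\zeta=p_n$. This inequality extends to $D$ by convexity and continuity. Thus $p$ is the only zero of $g$ in $D$.

**Step 2: Transfer to $E$.**

Suppose that unit vectors $e_n\in X$ and functionals $f_n$, $n\ge1$, are biorthogonal, with $\|f_n\|\le3$. The operator $Q:E\to\ell_2$ given by $Qz=(2^{-d_n}\langle z,f_n\rangle)_{n\ge0}$ satisfies $\|Q\|^2\le8$. In case (a), let $P=0$. In case (b), we take $f_n=e_n$ orthonormal and let $P$ be the orthogonal projection onto $\ker Q$. Then
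$$Az=\tfrac1{25}\big(Q^*BQ(z-z_0)+P(z-z_0)\big)$$
is monotone and 1-Lipschitz on $E$.

Let $u=z_0+\sum l_ne_n$, where the sum runs over the nodes $n\geq1$ of an infinite branch. Then $\|u-z_0\|\le2$, so $u\in C$. Also $Q(u-z_0)=p$ and $P(u-z_0)=0$, so $Au=0$.

Let $z$ be any zero of $A$, and put $\zeta=Q(z-z_0)$. Applying (3.1) to $\langle z-u,Az-Au\rangle=0$ gives $\zeta\in D$ and $P(z-u)=0$. Then $0=Az=g(\zeta)f_0/25$, so $g(\zeta)=0$. Consequently, if the infinite branch is unique,
$$\langle z,f_n\rangle=\langle u,f_n\rangle\quad\text{for every zero }z\text{ of }A\text{ and every }n\ge0.\tag{3.2}$$
In case (b), $u$ is then the only zero of $A$.

**Step 3: The tree can be built while the method runs.**

We create node $n$ after the method has chosen $w_n$ and $x_n$. Let $G$ be the span of $e_1,\dots,e_{n-1}$ and $w_1-z_0,\dots,w_n-z_0$.

The infinite-dimensional space $X\cap\bigcap_{j<n}\ker f_j$ contains a sequence of unit vectors at mutual distances at least $1$. Bounded subsets of $G$ are totally bounded, so one of these vectors, which we call $e_n$, has distance at least $1/3$ from $G$. The Hahn–Banach theorem gives $f_n$ vanishing on $G$, with $\langle e_n,f_n\rangle=1$ and $\|f_n\|\le3$. In case (b), we simply take a unit vector $e_n=f_n\in X\cap G^\perp$.

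We claim that $Aw_n$ depends only on the data of the nodes $0,\dots,n-1$. The vector $\zeta=Q(w_n-z_0)$ has $\zeta_j=0$ for $j\ge n$. Since $w_n\in C$, it also has $\zeta_0\ge0$. Hence $\chi_j=0$ for $j\ge n$. This is the only place where feasibility is used.

Next, the orthogonal projection onto the coordinates of index less than $n$ fixes $\zeta$, and it maps each $p_j$ to one of $p_0,\dots,p_{n-1}$. So it maps $D$ into itself, and $P_D\zeta$ is the projection of $\zeta$ onto $\operatorname{conv}\{p_0,\dots,p_{n-1}\}$. Finally, in case (b), $P(w_n-z_0)$ is obtained from $w_n-z_0$ by removing its components along $f_0,\dots,f_{n-1}$. This proves the claim.

We may therefore choose the parent and the type of node $n$ after seeing $x_n$. All answers given along the way are values of the final map $A$.

**Step 4: Proof of (a).**

We grow two paths from the root. The first begins with the long node $1$, and the second is initially empty. All other nodes are short. At the start, the first path is *active*.

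At step $n\ge2$, put $b_n=\langle x_n-z_0,f_1\rangle$. If $b_n>2/3$, make the second path the active one. If $b_n<1/3$, make the first path the active one. Then append node $n$ to the active path.

If the active path changes infinitely often, then $\{b_n\}$ diverges. If the first path is eventually always active, then $b_n\le2/3$ for large $n$, whereas $\langle z-z_0,f_1\rangle=1$ at every zero $z$, by (3.2). If the second path is eventually always active, then $b_n\ge1/3$ for large $n$, whereas $\langle z-z_0,f_1\rangle=0$ at every zero. In no case does $\{x_n\}$ converge weakly to a zero. By (1.1), this proves (a).

**Step 5: Proof of (b).**

We maintain a main path, initially consisting of the root, and work in stages. A stage begins by attaching a long node $m$ to the end of the main path, which starts a side path. At each following step $n$, we append a short node to this side path, as long as $\langle x_n-z_0,e_m\rangle\le1/2$. At the first step where this inequality fails, we append a short node to the main path instead, and the stage ends.

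The requirements of Step 1 are met, and there is exactly one infinite branch. So $A$ has exactly one zero $u$.

If some stage never ends, then $\langle u-z_0,e_m\rangle=1$ while $\langle x_n-z_0,e_m\rangle\le1/2$ for large $n$. Otherwise, $\langle x_{n_i}-z_0,e_{m_i}\rangle>1/2$ along sequences $n_i,m_i\to\infty$. Since $e_{m_i}\rightharpoonup0$, the sequence $\{x_n\}$ then has no strong limit. □

**Remark 3.3.** In (b), "strongly" cannot be replaced by "weakly". If $H$ is separable and $C$ is bounded, query a dense sequence in $C$ and output the point with the smallest value of $\|A\cdot\|$ so far. Then $Ax_n\to0$. Every weak cluster point $x$ satisfies $\langle v-x,Av\rangle\ge0$ for all $v\in H$, and so is a zero. If the zero is unique, the outputs converge weakly to it.

## 4. Complexity theorems concerning convex bodies

We first combine the coupling of Lemma 2.4 with a shift whose coordinates can be discovered only one at a time.

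**Lemma 4.1.** *Let $z_0\in H$, $\|e_0\|=1$, $n\ge1$, $\sigma=10\varepsilon$, and $0<2h\le\sigma\le R$. Put*
$$\omega=\sqrt{\sigma h}/R,\qquad\theta=\omega^2R/(n+1).$$
*To each orthonormal tuple $V=(v_1,\dots,v_{n+1})$ in $e_0^\perp$ one can assign a monotone 1-Lipschitz map $A_V:H\to H$ such that:*

(i) *$A_V$ vanishes at a point $z_0+\sum\zeta_jv_j$ with $0<\zeta_j\le3\omega R$ for $j\le n$, and $0<\zeta_{n+1}\le2R$;*

(ii) *condition (2.3) holds for all $z$ with $\langle z-z_0,e_0\rangle\ge-h$.*

*Proof.* Put $a=\sigma/R\le1$ and $b=2\omega R+\theta/\omega+n\theta$. Then $\omega<1$, $ah=\omega^2R$, and $b\le3\omega R$. For $z\in H$, let
$$s=h+\langle z-z_0,e_0\rangle,\quad y_j=(\langle z-z_0,v_j\rangle-\theta)_+,\quad Y=\sum_{j=1}^{n+1}y_jv_j,\quad\chi=\min\{as,y_{n+1}\}.$$
Define a linear map $S$ on the span of $V$ by
$$Sv_j=v_{j+1}\ \ (j<n),\qquad Sv_n=\omega v_{n+1},\qquad Sv_{n+1}=(1-\omega^2)v_{n+1}.$$
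Since $\omega^2+(1-\omega^2)^2\le1$, we have $\|S\|\le1$. Let $A_V=G/4$, where
$$Gz=z-z_0-bv_1-SY+(\sigma-ay_{n+1})e_0+\chi v_{n+1}.$$
The map $G$ is 4-Lipschitz.

To check monotonicity, write $z-z_0=(s-h)e_0+Y+Z$ and $U=(I-S)Y+\chi v_{n+1}$. Both $(t-\theta)_+$ and $t-(t-\theta)_+$ are nondecreasing in $t$, so $\langle\Delta Y,\Delta Z\rangle\ge0$. Using this, $\|S\|\le1$, and Lemma 2.4, we obtain
$$\begin{aligned}\langle\Delta z,\Delta Gz\rangle&\ge(\Delta s)^2+\|\Delta Z\|^2+\langle\Delta Z,\Delta U\rangle+\langle\Delta Y,(I-S)\Delta Y\rangle+(\Delta\chi-a\Delta s)\Delta y_{n+1}\\&\ge(\Delta s)^2-\tfrac14\|\Delta U\|^2+\tfrac12\|(I-S)\Delta Y\|^2+\tfrac12(\Delta\chi)^2-\tfrac12a^2(\Delta s)^2\ \ge\ 0 .\end{aligned}$$

For (i), take $\zeta_j=b-(j-1)\theta$ for $j\le n$, and $\zeta_{n+1}=R+\theta$. At this point $s=h$, $y_n=2\omega R+\theta/\omega$, $y_{n+1}=R$, and $\chi=\omega^2R$. The components of $G$ along $e_0,v_1,\dots,v_n$ vanish. The remaining component is
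$$R+\theta-(2\omega^2R+\theta)-(1-\omega^2)R+\omega^2R=0 .$$

For (ii), suppose that $s\ge0$ and $y_i=0$ for all $i\ge j$. Then $\chi=0$, and
$$Gz=z-z_0+\sigma e_0-bv_1-\sum_{i<j}y_iSv_i$$
depends only on $z,v_1,\dots,v_j$. Moreover, $\langle Gz,e_0\rangle=s-h+\sigma\ge\sigma/2>4\varepsilon$. □

**Theorem 4.2.** *For a convex body $C$ in a Hilbert space, the following are equivalent.*

(a) *$N_C(\varepsilon)<\infty$ for every $\varepsilon>0$.*

(b) *$N_C^{\rm ran}(\varepsilon)<\infty$ for every $\varepsilon>0$.*

(c) *For every $\eta>0$ there are $\delta>0$ and $M<\infty$ such that no slice of $C$ of depth $\delta$ contains more than $M$ points at mutual distances greater than $\eta$.*

Condition (c) resembles the near uniform convexity of Huff [6], but it requires one bound $M$ for all slices.

*Proof.* Let $L=\operatorname{diam}C$. Clearly (a) implies (b).

**Step 1: (c) implies (a).**

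Take $\delta$ and $M$ for $\eta=\varepsilon$, and let $u\in C$ be a zero of $A$. Apply Lemma 2.5 on $C$ with $\tau=\varepsilon\delta/L$. If $\|Ax\|\le\varepsilon$, return $x$. Otherwise, monotonicity and (2.1) give
$$\langle u-v,Ax\rangle\le\langle x-v,Ax\rangle\le\varepsilon\delta<\delta\|Ax\|\qquad\forall v\in C.$$
So $u$ belongs to the known slice $\Sigma(Ax/\|Ax\|,\delta)$. Query a maximal subset of this slice with mutual distances greater than $\varepsilon$. It has at most $M$ points. One of them is within $\varepsilon$ of $u$, and there $\|A\cdot\|\le\varepsilon$.

**Step 2: If (c) fails for $\eta$, then for all $h>0$ and $M\geq1$ there are orthonormal $e_0,f_1,\dots,f_M$ and $z_0\in\Sigma(e_0,h)$ with $z_0+\frac\eta4f_i\in C$ for all $i$.**

Let $m\geq M$ be large. Slices of depth $1/m$ contain arbitrarily large sets with mutual distances greater than $\eta$. By Ramsey's theorem, there are a slice $\Sigma(e_0,1/m)$, points $p_1,\dots,p_m$ in it, and $r\in[\eta/\sqrt2,L]$ such that
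$$\big|\,\|p_i-p_j\|^2-2r^2\big|\le1/m\qquad(i\neq j).$$
Let $p$ be the mean of these points. Expressing inner products through squared distances gives
$$\langle p_i-p,p_j-p\rangle=r^2\delta_{ij}+O(1/m),$$
and also $|\langle p_i-p,e_0\rangle|\le1/m$.

Apply the Gram–Schmidt process to $e_0$ and the first $M$ vectors $(p_i-p)/r$. It yields orthonormal $e_0,f_1,\dots,f_M$ with $\|p+rf_i-p_i\|\le\xi_m$, where $\xi_m\to0$ as $m\to\infty$. Choose $r_0>0$ with $r_0\mathbb B\subset C$, and put $t=r_0/(r_0+\xi_m)$ and $z_0=tp$. By convexity, $z_0$ and all the points $z_0+trf_i$ lie in $C$. For large $m$, we have $z_0\in\Sigma(e_0,h)$ and $tr\ge\eta/4$.

**Step 3: (b) implies (c).**

Suppose that (c) fails for $\eta$. Put $R=\eta/12$, and let $\varepsilon\le R/10$. Given $n$, choose $h\le5\varepsilon$ so small that $3\omega n\le1$ in Lemma 4.1. This fixes $\theta$. Now take $M$ as required by Lemma 2.6, and take $z_0$, $e_0$, and $\mathcal F=\{f_1,\dots,f_M\}$ from Step 2.

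The zero in Lemma 4.1(i) has $\sum\zeta_j\le3R=\eta/4$, so it lies in $C$ by convexity. Also $\langle z-z_0,e_0\rangle\ge-h$ on $C$. Lemma 2.6 gives $N_C^{\rm ran}(\varepsilon)>n$. Since $n$ is arbitrary, $N_C^{\rm ran}(\varepsilon)=\infty$. □

A body with a flat face violates (c). For uniformly convex bodies, we can find the exact worst-case order. Fix a unit vector $e_0\in H$, and for $q\ge2$ let
$$U_q=\{te_0+x:\ x\perp e_0,\ |t|^q+\|x\|^q\le1\}.$$
Thus $U_2=\mathbb B$. Clarkson's inequality $\|\frac{x+y}2\|^q+\|\frac{x-y}2\|^q\le\frac12(\|x\|^q+\|y\|^q)$, applied to both components, shows that $U_q$ is $q$-uniformly convex.

**Theorem 4.3.** *Put $\Phi_2(\varepsilon)=\varepsilon^{-1}\log(1/\varepsilon)$, and $\Phi_q(\varepsilon)=\varepsilon^{1-q}$ for $q>2$.*

(a) *If $C\subset H$ is a $q$-uniformly convex body, $q\geq2$, then $N_C(\varepsilon)=O(\Phi_q(\varepsilon))$ as $\varepsilon\to0$.*

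(b) *If $H$ is infinite-dimensional and $q\geq2$, there is $c_q>0$ such that $N^{\rm ran}_{U_q}(\varepsilon)\ge c_q\Phi_q(\varepsilon)$ for all small $\varepsilon$.*

*Proof.* **Step 1: The upper bound.**

Let $u\in C$ be a zero, and let $x$ satisfy (2.1) on $C$ with $Ax\ne0$. Test (2.1) with
$$v=\frac{x+u}2-\kappa\|x-u\|^q\frac{Ax}{\|Ax\|}.$$
Since $\langle x-u,Ax\rangle\ge0$ and $C$ is bounded, we get
$$\|Ax\|\,\|x-u\|^{q-1}\le c\tau,$$
where $c$ depends only on $q$, $\kappa$, and $L=\operatorname{diam}C$.

Suppose that we know a point of $C$ within $r$ of $u$. Apply Lemma 2.5 with $\tau=\varepsilon(r/2)^{q-1}/c$. After $O(1+r^{2-q}/\varepsilon)$ queries, either $\|Ax\|\le\varepsilon$ and we stop, or $\|x-u\|\le r/2$. Do this for $r=L,L/2,\dots$ as long as $r>\varepsilon$. If we never stop, the last point is within $\varepsilon$ of $u$ and solves the problem. The costs sum to $O(\Phi_q(\varepsilon))$.

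**Step 2: The lower bound for $q>2$.**

Use Lemma 4.1 with
$$R=\sigma=10\varepsilon,\qquad h=(3R)^q,\qquad z_0=-(1-h)e_0,\qquad n=\lfloor1/(9\omega^2)\rfloor .$$
For small $\varepsilon$ we have $2h\le\sigma$, and $U_q$ lies in the half-space of part (ii). The zero in part (i) has $\sum\zeta_j^2\le5R^2$. It therefore lies in $U_q$, because $(1-h)^q+(3R)^q\le1$. Lemma 2.6, with a large orthonormal set in $e_0^\perp$, gives
$$N^{\rm ran}_{U_q}(\varepsilon)>n=\lfloor R/(9h)\rfloor,$$
which has order $\varepsilon^{1-q}$.

**Step 3: The lower bound for $q=2$.**

Let $\mu=8\varepsilon$ be small, and put
$$n=\Big\lfloor\frac{\log(1/\mu)}{20\mu}\Big\rfloor,\qquad\beta=\frac{1-\mu}{1+3\mu}\ge e^{-5\mu}.$$
For orthonormal $v_1,\dots,v_{2n}$ and parameters $b>0$, $\theta\ge0$, let $y_j=(\langle z,v_j\rangle-\theta)_+$ and
$$G_0z=z-bv_1-(1-\mu)\sum_{j<2n}y_jv_{j+1},\qquad\ell(z)=\Big(\sum_{j>n}y_j^2\Big)^{1/2}.$$
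The map $G_0$ is 2-Lipschitz and $\mu$-strongly monotone.

Define $\bar z$ and $u$ by $G_0\bar z=0$ and $G_0u=-3\mu u$. They lie in the span of the $v_j$, with coordinates
$$\bar z_1=b,\quad\bar z_{j+1}=(1-\mu)(\bar z_j-\theta)_+,\qquad u_1=\frac b{1+3\mu},\quad u_{j+1}=\beta(u_j-\theta)_+.$$
The norm of $u$ is continuous in $(b,\theta)$ and increases strictly from $0$ to $\infty$ with $b$. So the condition $\|u\|=1$ determines $b$ as a continuous function of $\theta$, and we impose it.

For $\theta=0$, we have $b^2\ge(1+3\mu)^2(1-\beta^2)\ge8\mu$. Hence, for small $\mu$,
$$\|\bar z\|^2\ge4(1-e^{-4\mu n})>\frac94,\qquad\ell(u)^2=\frac{\beta^{2n}}{1+\beta^{2n}}\ge\frac{\sqrt\mu}2>9\mu .$$
Fix $\theta>0$ so small that $\|\bar z\|>3/2$ and $\ell(u)>3\sqrt\mu$ still hold. Put
$$r(z)=1-\min\{3\mu,\sqrt\mu\,\ell(z)\},\qquad\psi(z)=(\|z\|-r(z))_+,\qquad Gz=G_0z+\psi(z)\frac z{\|z\|},$$
where the last term is $0$ at the origin. Then $\psi(u)=3\mu$, so $Gu=0$.

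The last term equals $z-P_{r(z)\mathbb B}z$, and $|\Delta r|\le\sqrt\mu\|\Delta z\|$. So $G$ is 4-Lipschitz. The Cauchy–Schwarz inequality and the firm nonexpansiveness of $t\mapsto t_+$ give
$$\Big\langle\Delta z,\Delta\Big(\psi\frac z{\|z\|}\Big)\Big\rangle\ge\Delta\psi\,\Delta\|z\|\ge(\Delta\psi)^2+\Delta\psi\,\Delta r\ge-\frac\mu4\|\Delta z\|^2 .$$
Hence $G$ is monotone.

Finally, suppose that $\|z\|\le1$ and $y_i=0$ for all $i\ge j$, where $j\le n+1$. Then $\psi(z)=0$, so $Gz=G_0z$ depends only on $z,v_1,\dots,v_j$. Moreover,
$$\|G_0z\|\ge\mu\|z-\bar z\|>\mu/2=4\varepsilon.$$
Lemma 2.6, with $A_V=G/4$, $z_0=0$, and $m=2n$, gives $N^{\rm ran}_{\mathbb B}(\varepsilon)>n$. □

**Theorem 4.4.** *Let $C\subset H$ be a convex body. For small $\varepsilon$ and all $0<\rho\le\varepsilon$,*
$$N_C(\varepsilon,\rho)\le\frac{c}{\varepsilon\rho}.$$
*If $C$ has a flat face, then in the same range*
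$$N^{\rm ran}_C(\varepsilon,\rho)\ge\frac{c'}{\varepsilon\rho}.$$
*The constants $c,c'>0$ depend only on $C$.*

*Proof.* Let $\varepsilon\le1$ and $L=\operatorname{diam}C$, and let $u\in C$ be a zero. Apply Lemma 2.5 on $C+\frac\rho2\mathbb B$ with $\tau=\varepsilon\rho/(4L+4)$. If $Ax\neq0$, test (2.1) with $v=u-\frac\rho2Ax/\|Ax\|$. This gives $\frac\rho2\|Ax\|\le\tau(L+1)$, so $\|Ax\|\le\varepsilon/2$. Hence $\|AP_Cx\|\le\varepsilon/2+\rho/2\le\varepsilon$.

For the lower bound, let $z_0+3R(\mathbb B\cap X)\subset C$ as in Definition 2.2, and let $e_0$ be an inward unit normal at $z_0$. Use Lemma 4.1 with $h=\rho$, $n=\lfloor1/(9\omega^2)\rfloor$, and tuples from a large orthonormal subset of $X$. The zero lies in $C$, since $\sum\zeta_j^2\le5R^2$. The set $C+\rho\mathbb B$ lies in the half-space of part (ii). Lemma 2.6 gives
$$N_C^{\rm ran}(\varepsilon,\rho)>\lfloor R^2/(90\varepsilon\rho)\rfloor.\qquad\square$$

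## 5. Applications

**5.1. Approximating a solution of a complementarity problem.** The obstruction in Theorem 3.2 disappears as soon as $A$ can be evaluated on a slight dilation of $C$. For $0<\delta<1$, let $C^\delta$ be the closure of the convex set $\{tv:v\in C,\ |t-1|\le\delta\}$.

**Theorem 5.1.** *Let $E$ be 2-uniformly convex and uniformly smooth. Let $A:C^\delta\to E^*$ be monotone and $k$-Lipschitz, with $K(C,A)\ne\emptyset$. Then (1.2), run on $C^\delta$ with $T=\Pi_C$, converges strongly to a point of $K(C,A)$.*

*Proof.* Clearly $K(C,A)\subset C\cap VI(C^\delta,A)$. Conversely, if $u\in C\cap VI(C^\delta,A)$, testing with $(1\pm\delta)u$ gives $\langle u,Au\rangle=0$, and so $u\in K(C,A)$. The map $\Pi_C$ is relatively nonexpansive with fixed point set $C$. Part (i) of the theorem of Ezea and Agbo now applies. □

**5.2. Approximating a zero of an inverse strongly monotone map.** Under the hypothesis used in [5], a uniform bound holds whatever the shape of the set, in contrast with Theorem 4.2.

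**Corollary 5.2.** *Let $C\subset H$ have diameter $0<L<\infty$, and let $A:C\to H$ be 1-inverse strongly monotone with a zero in $C$. Then $O(1+L^2/\varepsilon^2)$ queries in $C$ suffice to find $x\in C$ with $\|Ax\|\le\varepsilon$.*

*Proof.* Lemma 2.5 with $\tau=\varepsilon^2/L$ gives $\|Ax\|^2\le\langle x-u,Ax\rangle\le\varepsilon^2$, where $u$ is a zero. □

**5.3. Approximating a fixed point of a pseudocontractive map.** A map $T:H\to H$ is *pseudocontractive* if $I-T$ is monotone. When $T$ need not map $C$ into itself, the existence of a fixed point in $C$ is not enough for a feasible method to find it.

**Corollary 5.3.** *Let $C\subset H$ be a convex body with a flat face. For every deterministic method that evaluates $T$ only in $C$, there is a 2-Lipschitz pseudocontractive map $T:H\to H$ with exactly one fixed point, which lies in $C$, such that the outputs do not converge strongly to it.*

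*Proof.* Evaluating $T=I-A$ is equivalent to evaluating $A$. Apply Theorem 3.2(b). □
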